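\documentclass[11pt]{amsart}

\usepackage[margin=2cm]{geometry}
\usepackage{amssymb, amsfonts, amsmath, amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{palatino}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\numberwithin{equation}{section}

\begin{document}

\title[The longest refinement of the Brascamp-Lieb inequality]{The longest temperature-independent alternating refinement of the Brascamp-Lieb inequality for superlinear potentials on the line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Popescu extended the one-dimensional Brascamp-Lieb inequality to an alternating sequence of variance bounds, under positivity conditions which can fail at the second order even for $ax^2+bx^4$. We give explicit bounds of the same type whose weights do not depend on the temperature. These weights are positive to all orders exactly when the two inverse branches of the potential are Bernstein functions. For smooth superlinear potentials on $\R$ with $V''>0$, we prove that no alternating expansion is longer than ours, among those whose $k$th term is the square of a temperature-independent differential operator of order at most $k$. For $ax^2+bx^{2m}$ with $a,b>0$, the greatest length is infinite if $m=2,3$, three if $m=4$, and two if $m\ge5$.
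\end{abstract}

\maketitle

\section{The Brascamp-Lieb inequality and its iteration}

Throughout, $V$ is a smooth function on an open interval $I=(\ell,r)$, with $V''>0$ and $V\to\infty$ at both ends. Its minimum point is $x_0$, and we normalize $V(x_0)=0$. At temperature $h>0$ it defines the probability measure
\[
\mu_h(dx)=Z_h^{-1}e^{-V(x)/h}dx .
\]
The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu_h)$, and $D=d/dx$. The inequality of Brascamp and Lieb \cite{BL} reads $\var_{\mu_h}(f)\le h\int (f')^2/V''\,d\mu_h$. For the standard Gaussian measure it is the first of the bounds of Houdr\'e and Kagan \cite{HK} (see also Ledoux \cite{L}): the partial sums of $\sum_{k\ge1}(-1)^{k-1}\|f^{(k)}\|^2/k!$ lie alternately above and below the variance. Popescu found a version for other potentials.

\begin{theorem}[Popescu \cite{P}]\label{t:P}
Let $I=\R$ and $h=1$, and put
\[
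E_1=V'',\qquad E_{k+1}=E_k+E_k^{1/2}\bigl((E_k^{-1/2})'+V'E_k^{-1/2}\bigr)'.
\]
If $E_1,\dots,E_n>0$, there are differential operators $T_k$ of order $k$, explicit in $E_1,\dots,E_k$ and starting with $T_1f=f'/\sqrt{V''}$, with the following property. For $f\in C_c^\infty(\R)$, the sum $\sum_{k=1}^n(-1)^{k-1}\|T_kf\|^2$ bounds $\var_{\mu_1}(f)$ from above if $n$ is odd and from below if $n$ is even.
\end{theorem}

The hypothesis is restrictive. For $V=ax^2/2+bx^4/4$ it is computed in \cite{P} that $n=2$ requires $b<2a^2/3$ and $n=3$ requires $b<(\sqrt3-1)a^2/3$. The numerical evidence there suggests that no $b>0$ survives to all orders, and the same behavior is reported for $V=x^2/2-a\log(x^2)$.

We recall the mechanism of the proof, since we change only one step of it. It begins with Helffer's formula $\var_{\mu_1}(f)=\langle (V''+D^*D)^{-1}f',f'\rangle$ from \cite{H}, where $D^*=V'-D$. One term is split off by the identity
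\[
(E+D^*D)^{-1}=E^{-1}-E^{-1}D^*(1+DE^{-1}D^*)^{-1}DE^{-1}.
\]
Then $1+DE^{-1}D^*$ is multiplied on both sides by $E^{1/2}$, which brings it back to the form $F+D^*D$, and the process is repeated. We omit this multiplication and exchange $D$ and $D^*$ instead. The resulting weights are
\begin{equation}\label{e:W}
W_{-1}=0,\qquad W_0=1,\qquad W_{k+1}=W_{k-1}+\Bigl(\frac{V'}{W_k}\Bigr)',
\end{equation}
where the recursion continues as long as $W_k>0$ on $I$. Thus $W_1=V''$ and $W_2=2-V'V'''/(V'')^2$. The weight $W_k$ involves $k+1$ derivatives of $V$, while $E_k$ involves $2k$.

These weights give alternating bounds at all temperatures at once (Theorem~\ref{t:exp}), and we determine exactly when all of them are positive (Theorem~\ref{t:B}). They are positive for both examples of \cite{P}, the second taken on $(0,\infty)$, for all positive values of the parameters. The main result is the converse, Theorem~\ref{t:conv}. For superlinear $V$ on $\R$, every alternating expansion in squares of temperature-independent operators of orders at most $1,2,3,\dots$ agrees with ours, except possibly in its last term. So the failure of positivity in \eqref{e:W} obstructs such inequalities themselves, whatever the method of proof. Proposition~\ref{p:local} gives a related obstruction at a fixed temperature.

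Alternating expansions for arbitrary densities go back to Papathanasiou \cite{Pa}. Ernst, Reinert and Swan \cite{ERS} allow an arbitrary increasing test function at each step, so that their expansion can begin with the Brascamp-Lieb term, and the derivatives $f_k$ below are of the type they consider. Their weights are iterated integrals against the measure. They evaluate them in special cases such as the Pearson family, whereas here, as in \cite{P}, the weights are local expressions in $V$. Improvements of the Brascamp-Lieb inequality under orthogonality or symmetry assumptions on $f$ can be found in \cite{BJ,CLR}.

\section{Refinements at all temperatures}

Put $\delta=V'-hD$. Then $\delta\phi=-he^{V/h}(e^{-V/h}\phi)'$, and $\langle u,\delta\phi\rangle=h\langle u',\phi\rangle$ if $u$ or $\phi$ has compact support. Functions are identified with multiplication operators. For a smooth $f$ we define
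\begin{equation}\label{e:f}
f_1=f',\qquad f_{k+1}=(f_k/W_k)',
\end{equation}
and we use the same notation for functions called $g$ or $F$. We also need the symmetric operators
\[
H_k=W_k+\delta\, W_{k-1}^{-1}D,\qquad k\ge1 .
\]

\begin{proposition}\label{p:comm}
Let $n\ge0$ and assume that $W_1,\dots,W_n>0$.
\begin{enumerate}
\item For $0\le k\le n$ we have $H_{k+1}=W_{k-1}+DW_k^{-1}\delta$.
\item Let $g$ and $\phi_1$ be smooth functions such that $\delta\phi_1-g$ is constant, and put $\phi_{k+1}=\phi_k'/W_{k-1}$. Then
\begin{equation}\label{e:phi}
g_k=H_k\phi_k=W_k\phi_k+\delta\phi_{k+1},\qquad 1\le k\le n+1 .
\end{equation}
\item If moreover $f,g\in C_c^\infty(I)$ and $\delta\phi_1=g-\int g\,d\mu_h$, then
\begin{equation}\label{e:cov}
\cov_{\mu_h}(f,g)=\sum_{k=1}^n(-1)^{k-1}h^k\langle f_k,g_k/W_k\rangle+(-1)^nh^{n+1}\langle f_{n+1},\phi_{n+1}\rangle .
\end{equation}
\end{enumerate}
\end{proposition}

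\begin{proof}
\begin{enumerate}
\item For any function $b$, the operator $Db\,\delta-\delta\, bD$ is multiplication by $(bV')'$. Take $b=1/W_k$ and use \eqref{e:W}.
\item The case $k=1$ holds because $H_1=D\delta$. Dividing \eqref{e:phi} by $W_k$ and differentiating gives
\[
g_{k+1}=W_{k-1}\phi_{k+1}+DW_k^{-1}\delta\phi_{k+1}=H_{k+1}\phi_{k+1}.
\]
\item We have $\cov_{\mu_h}(f,g)=\langle f,\delta\phi_1\rangle=h\langle f_1,\phi_1\rangle$. For $1\le k\le n$, \eqref{e:phi} gives
\[
\langle f_k,\phi_k\rangle=\langle f_k/W_k,\,g_k-\delta\phi_{k+1}\rangle=\langle f_k,g_k/W_k\rangle-h\langle f_{k+1},\phi_{k+1}\rangle .\qedhere
\]
\end{enumerate}
\end{proof}

To find the sign of the remainder in \eqref{e:cov} we must control $\phi_k$ near the ends of $I$. Let $\eps_k(x)=\int_{x_0}^xW_k$. Integration of \eqref{e:W} gives
\begin{equation}\label{e:eps}
\eps_{-1}=0,\qquad \eps_0=x-x_0,\qquad \eps_{k+1}=\eps_{k-1}+V'/W_k .
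\end{equation}
In particular $\eps_1=V'$. Both summands in the recursion are nonnegative to the right of $x_0$ and nonpositive to the left.

\begin{proposition}\label{p:mills}
Assume that $W_1,\dots,W_n>0$, and put
\[
m_0=1,\qquad m_1(x)=\frac1h\,e^{V(x)/h}\int_x^re^{-V(y)/h}dy,\qquad m_{k+1}=-\frac{m_k'}{W_{k-1}}\quad(k\ge1).
\]
Then $m_0,\dots,m_{n+1}$ are nonnegative on $[x_0,r)$.
\end{proposition}

\begin{proof}
We have $\delta m_1=1$. Together with \eqref{e:phi} for $g=0$ and $\phi_k=(-1)^{k-1}m_k$, this gives $\delta m_{k+1}=W_km_k$ for $0\le k\le n$. Also $\delta m_k=V'm_k+hW_{k-1}m_{k+1}$ for $k\geq1$, by definition. So the functions $M_k=e^{-V/h}m_k$ satisfy
\[
-hM_{k+1}'=W_kM_k\quad(0\le k\le n),\qquad hM_{k+1}=M_{k-1}-\frac{V'}{W_{k-1}}M_k\quad(1\le k\le n).
\]
We show by induction that $M_k\ge0$ on $[x_0,r)$ and $M_k\to0$ at $r$. This is clear for $M_0$ and $M_1$. Suppose that it holds for $M_{k-1}$ and $M_k$, where $1\le k\le n$. The first relation shows that $M_k$ is nonincreasing. The second, with \eqref{e:eps}, shows that $-\eps_kM_k\le hM_{k+1}\le M_{k-1}$. Hence, for $x_0\le x<y<r$,
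\[
hM_{k+1}(x)=hM_{k+1}(y)+\int_x^yW_kM_k\ge-\eps_k(y)M_k(y)+\bigl(\eps_k(y)-\eps_k(x)\bigr)M_k(y)=-\eps_k(x)M_k(y).
\]
Letting $y\to r$ we obtain $0\le hM_{k+1}\le M_{k-1}$, which completes the induction.
\end{proof}

Now assume that $W_1,\dots,W_n>0$ with $n\ge1$. Take $g=f\in C_c^\infty(I)$ in \eqref{e:cov}, let $c=\int f\,d\mu_h$, and choose
\[
\phi_1=\frac1h\,e^{V/h}\int_x^r(f-c)e^{-V/h}=-\frac1h\,e^{V/h}\int_\ell^x(f-c)e^{-V/h}.
\]
Let $[p,q]\subset I$ contain $x_0$ and the support of $f$ in its interior. Near $q$ we have $\phi_k=(-1)^kc\,m_k$, so $\phi_n(q)\phi_{n+1}(q)\le0$. The reflection $x\mapsto-x$ replaces $W_k(x)$ by $W_k(-x)$ and $\phi_k(x)$ by $(-1)^k\phi_k(-x)$, so in the same way $\phi_n(p)\phi_{n+1}(p)\ge0$. Let $\rho$ be the density of $\mu_h$. Two integrations by parts and \eqref{e:phi} give
\[
\begin{split}
\langle f_{n+1},\phi_{n+1}\rangle&=\frac1h\int_p^q\Bigl(\frac{\delta\phi_{n+1}}{W_n}+\phi_n\Bigr)\delta\phi_{n+1}\,d\mu_h\\
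&=\frac1h\int_p^q\frac{(\delta\phi_{n+1})^2}{W_n}\,d\mu_h+\int_p^qW_{n-1}\phi_{n+1}^2\,d\mu_h-\bigl[\phi_n\phi_{n+1}\rho\bigr]_p^q
\;\ge\;\int_p^qW_{n-1}\phi_{n+1}^2\,d\mu_h .
\end{split}
\]
Thus $\langle f_{n+1},\phi_{n+1}\rangle\ge0$. By the Cauchy-Schwarz inequality, its square is at most $\langle f_{n+1},\phi_{n+1}\rangle\int f_{n+1}^2/W_{n-1}\,d\mu_h$. This proves the expansion.

\begin{theorem}\label{t:exp}
Let $n\ge1$ and assume that $W_1,\dots,W_n>0$. For every $h>0$ and $f\in C_c^\infty(I)$,
\begin{equation}\label{e:exp}
\var_{\mu_h}(f)=\sum_{k=1}^n(-1)^{k-1}h^k\int\frac{f_k^2}{W_k}\,d\mu_h+(-1)^nR_n,\qquad
0\le R_n\le h^{n+1}\int\frac{f_{n+1}^2}{W_{n-1}}\,d\mu_h .
\end{equation}
\end{theorem}

For $V=x^2/2$ the weights are constants with $W_kW_{k-1}=k$. Hence $f_k^2/W_k=(f^{(k)})^2/k!$, and we recover the Houdr\'e-Kagan bounds. If $V$ is a polynomial, the weights are rational, and a cutoff extends \eqref{e:exp} to all $f$ whose derivatives have polynomial growth. The $n$th bound is then an equality on the $(n+1)$-dimensional space $\{f: f_{n+1}=0\}$. We make no claim about convergence as $n\to\infty$. The case $n=2$ is a reverse inequality.

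\begin{corollary}\label{c:rev}
If $V'V'''<2(V'')^2$ on $I$, then for every $h>0$ and $f\in C_c^\infty(I)$,
\[
\var_{\mu_h}(f)\ge h\int\frac{(f')^2}{V''}\,d\mu_h-h^2\int\frac{(V'')^2}{2(V'')^2-V'V'''}\Bigl[\Bigl(\frac{f'}{V''}\Bigr)'\Bigr]^2d\mu_h .
\]
\end{corollary}

We next decide when the recursion never stops. For $s>0$ define the inverse branches $X_\pm(s)>0$ by $V(x_0\pm X_\pm(s))=s$, and write a dot for $d/ds$. A smooth function $u$ is completely monotone if $(-1)^ju^{(j)}\ge0$ for all $j\ge0$. A nonnegative function on $(0,\infty)$ is a Bernstein function if its derivative is completely monotone.

In the variable $s$, \eqref{e:eps} becomes $\eps_{k+1}=\eps_{k-1}+1/\dot\eps_k$. This is Wynn's confluent $\eps$-algorithm \cite{W}, applied to the inverse of $V$. Its solution by Hankel determinants and its relation to the Lotka-Volterra lattice are classical \cite{W,BR}. We include the part that we need, in the language of orthogonal polynomials (compare \cite{KM}).

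\begin{theorem}\label{t:B}
All the weights $W_1,W_2,\dots$ are positive on $I$ if and only if $X_+$ and $X_-$ are Bernstein functions.
\end{theorem}

\begin{proof}
There is no condition at the minimum point, because
\begin{equation}\label{e:x0}
W_{k+1}(x_0)=W_{k-1}(x_0)+V''(x_0)/W_k(x_0)>0 .
\end{equation}
We compute on the right of $x_0$; the left side follows by reflection. Write $X=X_+$, and let $\alpha_k(s)$ be the value of $W_k/V'$ at $x_0+X(s)$. Then $\alpha_{-1}=0$, $\alpha_0=\dot X$, and \eqref{e:W} reads
\begin{equation}\label{e:alpha}
-\dot\alpha_k/\alpha_k=\alpha_k\alpha_{k+1}-\alpha_{k-1}\alpha_k .
\end{equation}
Define a linear functional on polynomials in $t$ by $\mathcal L_s(t^{2j})=(-1)^jX^{(j+1)}(s)$ and $\mathcal L_s(t^{2j+1})=0$. It satisfies $\partial_s\mathcal L_s(p)=-\mathcal L_s(t^2p)$.

We claim the following for $k\geq0$. If $W_0,\dots,W_{k-1}>0$, then $\mathcal L_s$ is positive definite on the polynomials of degree less than $k$, and the monic polynomial $\pi_k$ of degree $k$ orthogonal to them satisfies
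\begin{equation}\label{e:N}
N_k:=\mathcal L_s(\pi_k^2)=\alpha_0^2\cdots\alpha_{k-1}^2\,\alpha_k .
\end{equation}
This is true for $k=0$. Suppose that it is true up to $k$ and that $W_k>0$. Then $N_k>0$, so $\mathcal L_s$ is positive definite up to degree $k$. Since the odd moments vanish and $N_k/N_{k-1}=\alpha_{k-1}\alpha_k$, the three-term recurrence is $t\pi_k=\pi_{k+1}+\alpha_{k-1}\alpha_k\pi_{k-1}$, where the last term is absent for $k=0$. As $\partial_s\pi_k$ has degree less than $k$,
\[
-\dot N_k=\mathcal L_s(t^2\pi_k^2)=N_{k+1}+\alpha_{k-1}\alpha_kN_k .
\]
On the other hand, \eqref{e:N} and \eqref{e:alpha} give $-\dot N_k/N_k=\alpha_k\alpha_{k+1}+\alpha_{k-1}\alpha_k$ by telescoping. So $N_{k+1}=\alpha_k\alpha_{k+1}N_k$, and the claim follows.

If all weights are positive, the claim gives $\mathcal L_s(t^{2j})>0$ for all $j$, so $X$ is a Bernstein function. Conversely, let $X_\pm$ be Bernstein functions. By Bernstein's theorem \cite[Chapter 1]{SSV}, $\dot X(s)=\int_{[0,\infty)}e^{-\lambda s}\nu(d\lambda)$ for a positive measure $\nu$. Its support is infinite, since $\dot X(0+)=\infty$. Therefore
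\[
\mathcal L_s(p)=\frac12\int\bigl(p(\sqrt\lambda)+p(-\sqrt\lambda)\bigr)e^{-\lambda s}\nu(d\lambda)
\]
is positive definite in every degree. Applying \eqref{e:N} on both sides of $x_0$ and \eqref{e:x0} at $x_0$, we get $W_k>0$ by induction on $k$.
\end{proof}

\section{Limits of the refinements in the case of $\R$}

We now allow arbitrary operators in place of $f\mapsto f_k/\sqrt{W_k}$. An \emph{alternating expansion of length $N\le\infty$} for $V$ is a sequence $P_1,P_2,\dots$ of $N$ scalar linear differential operators such that:
\begin{itemize}
\item $P_k$ has order at most $k$, and its coefficients are smooth, real and independent of $h$;
\item for every finite $k\le N$, every $h>0$ and every $f\in C_c^\infty(I)$,
\begin{equation}\label{e:Q}
Q_k(f):=(-1)^k\Bigl(\var_{\mu_h}(f)-\sum_{j=1}^k(-1)^{j-1}h^j\|P_jf\|^2\Bigr)\ge0 .
\end{equation}
\end{itemize}
This is the form taken by the Houdr\'e-Kagan bounds for the Gaussian measure of variance $h$. The coefficients may depend on $V$ in any way, local or not, and no relation between the different $P_k$ is assumed. Popescu's operators for the potential $V/h$ depend on $h$ in a more complicated way, and in general they are not of this form.

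\begin{theorem}\label{t:conv}
Let $I=\R$, assume that $|V'(x)|\to\infty$ as $|x|\to\infty$, and let $n\ge1$. Then $V$ has an alternating expansion of length $n+1$ if and only if $W_1,\dots,W_n>0$. Every such expansion satisfies
\begin{equation}\label{e:uniq}
P_kf=\pm f_k/\sqrt{W_k},\qquad 1\le k\le n .
\end{equation}
The same is true if \eqref{e:Q} is required only along one sequence of temperatures tending to $0$.
\end{theorem}

\begin{proof}
If $W_1,\dots,W_n>0$, Theorem~\ref{t:exp} provides the expansion, with \eqref{e:uniq} and $P_{n+1}f=f_{n+1}/\sqrt{W_{n-1}}$.

Conversely, let \eqref{e:Q} hold for $k\le n+1$ along a sequence $h\to0$. From now on $h\le 1$ belongs to this sequence. With $Q_0=\var_{\mu_h}$ we have
\begin{equation}\label{e:QQ}
Q_{k-1}(f)+Q_k(f)=h^k\|P_kf\|^2,\qquad 1\le k\le n+1,
\end{equation}
and both terms on the left are nonnegative. The idea is that functions annihilated by $P_{k+1}$ must then be almost extremal for $Q_k$ at all of these temperatures, which determines $P_k$.

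\smallskip
\emph{Step 1: the coefficient $p_k$ of $D^k$ in $P_k$ has no zeros.} Put $P_0=p_0=1$. For $0\le k\le n$, \eqref{e:QQ} gives
\[
h^k\|P_kf\|^2\le h^{k-1}\|P_{k-1}f\|^2+h^{k+1}\|P_{k+1}f\|^2,
\]
where for $k=0$ the first term on the right is to be read as $(\int f\,d\mu_h)^2$. Suppose that $p_{k+1}(x_1)=0$. Insert $f(x)=\eta^{k-1/2}\chi((x-x_1)/\eta)$ with $0\ne\chi\in C_c^\infty(\R)$, and let $\eta\to0$ with $h$ fixed. The first term on the right tends to $0$. After division by $h^k$ and by the density of $\mu_h$ at $x_1$, we find
\[
p_k(x_1)^2\int\chi^{(k)}(y)^2\,dy\le h\int\bigl(p_{k+1}'(x_1)\,y\,\chi^{(k+1)}(y)+\theta\chi^{(k)}(y)\bigr)^2dy,
\]
where $\theta$ is the coefficient of $D^k$ in $P_{k+1}$ at $x_1$. Letting $h\to0$ gives $p_k(x_1)=0$. Repeating the argument we reach $p_0(x_1)=0$, which is false. In particular, the kernel of $P_k$ in $C^\infty(\R)$ has dimension $k$ for $1\le k\le n+1$.

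\smallskip
\emph{Step 2: almost extremal functions.} Call a function of $h$ \emph{negligible} if it is $O(e^{-M/h})$ for every $M$. Let $\psi\in C_c^\infty(\R)$ be independent of $h$, and let $g=\delta\psi$. Since $\int g\,d\mu_h=0$, the polarized form $Q_j(f,g)$ depends only on the values of $f$ near the support of $\psi$. So $Q_j(F,g)$ is defined for every smooth $F$. We claim that, for $1\le k\le n+1$ and $F$ independent of $h$,
\begin{equation}\label{e:negl}
P_kF=0\quad\Longrightarrow\quad Z_h\,Q_{k-1}(F,\delta\psi)\ \text{ is negligible}.
\end{equation}
Indeed, let $\chi\in C_c^\infty(\R)$ be equal to $1$ near $\{V\le 2M\}$ and near the support of $\psi$. Then $P_k(\chi F)$ has compact support in $\{V\ge2M\}$. By \eqref{e:QQ},
\[
Z_hQ_{k-1}(\chi F)\le Ce^{-2M/h}\qquad\text{and}\qquad Z_hQ_{k-1}(g)\le C,
\]
with $C$ independent of $h$. The Cauchy-Schwarz inequality for the nonnegative form $Q_{k-1}$ gives \eqref{e:negl}.

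\smallskip
\emph{Step 3: a vanishing criterion.} Let $k\geq1$, assume that $W_1,\dots,W_{k-1}>0$, and put $\psi_1=\psi$ and $\psi_{j+1}=\psi_j'/W_{j-1}$. Let $A,B$ be smooth functions independent of $h$. We claim that if $Z_h\langle A-hB,\psi_k\rangle$ is negligible for every $\psi$, then $A=B=0$. Integration by parts gives
\[
h^{k-1}\langle A-hB,\psi_k\rangle=\bigl\langle (\delta W_0^{-1})\cdots(\delta W_{k-2}^{-1})(A-hB),\psi\bigr\rangle=\langle C_0+hC_1+\dots+h^kC_k,\psi\rangle ,
\]
where the $C_j$ are smooth and independent of $h$, and $C_0=(V')^{k-1}A/(W_0\cdots W_{k-2})$. If $C_0$ is nonzero at some point, take $\psi\ge0$, $\psi\neq0$, supported close to that point. For small $h$ the integrand then has constant sign, and $Z_h$ times the right side is at least $c\,e^{-C/h}$ in absolute value, for some $c,C>0$. This is not negligible. Hence $C_0=0$, and $A=0$ because $V'$ has only one zero. The same argument for the pair $(B,0)$ gives $B=0$.

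\smallskip
\emph{Step 4: identification of $P_k$.} Let $1\le k\le n$, and suppose that $W_j>0$ and $P_jf=\pm f_j/\sqrt{W_j}$ for $1\le j<k$. Let $g=\delta\psi$ as above. Proposition~\ref{p:comm}, with $k-1$ in place of $n$ and $\phi_1=\psi$, gives
\[
Q_{k-1}(F,g)=h^k\langle F_k,\psi_k\rangle,\qquad g_k=H_k\psi_k .
\]
By Steps 2 and 3, $P_kF=0$ implies $F_k=0$. Both $P_k$ and $F\mapsto F_k$ have order $k$ and a leading coefficient without zeros. So they have the same kernel, and they differ by a nonvanishing smooth factor. Thus $(P_kf)^2=wf_k^2$ for a smooth $w>0$ independent of $h$, and it remains to prove that $W_k=1/w$. By \eqref{e:QQ} and the symmetry of $H_k$,
\begin{equation}\label{e:EL}
h^{-k}Q_k(F,g)=\langle wF_k,H_k\psi_k\rangle-\langle F_k,\psi_k\rangle=\langle H_k(wF_k)-F_k,\psi_k\rangle .
\end{equation}

First take $F=g$, with $\psi$ chosen so that $\psi_k(x_0)=1$. As $h\to0$, the measure $\mu_h$ concentrates at $x_0$, and $g_k=H_k\psi_k$ converges uniformly to a function with value $W_k(x_0)$ at $x_0$. So $Q_k(g)\ge0$ gives $w(x_0)W_k(x_0)^2\ge W_k(x_0)$. In view of \eqref{e:x0},
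\begin{equation}\label{e:atmin}
1/w(x_0)\le W_k(x_0).
\end{equation}

Next, the kernel of $P_{k+1}$ has dimension $k+1$, so it contains an $F$ for which $u=wF_k$ is not identically zero. We have
\[
H_ku-F_k=\Bigl[\Bigl(W_k-\frac1w\Bigr)u+\frac{V'u'}{W_{k-1}}\Bigr]-h\Bigl(\frac{u'}{W_{k-1}}\Bigr)' .
\]
By \eqref{e:negl} for $k+1$, \eqref{e:EL} and Step 3, both terms on the right vanish. Hence there are constants $c,d$ with
\begin{equation}\label{e:u}
u=c\,\eps_{k-1}+d,\qquad (1/w-W_k)\,u=c\,V' .
\end{equation}
The functions $\eps_0=x-x_0$ and $\eps_1=V'$ map $\R$ onto $\R$. By \eqref{e:eps} and the remark on signs following it, so does $\eps_{k-1}$. Suppose that $c\ne0$. Then $u$ has a zero, and the second equation in \eqref{e:u} forces this zero to be $x_0$. Differentiating that equation at $x_0$ gives
\[
\bigl(1/w(x_0)-W_k(x_0)\bigr)W_{k-1}(x_0)=V''(x_0)>0,
\]
which contradicts \eqref{e:atmin}. So $c=0$, $u$ is a nonzero constant, and $W_k=1/w>0$.
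\end{proof}

Combining this with Theorems~\ref{t:exp} and \ref{t:B} settles the case of infinite length.

\begin{corollary}\label{c:inf}
Let $I=\R$ and $|V'(x)|\to\infty$ as $|x|\to\infty$. Then $V$ has an alternating expansion of infinite length if and only if $X_+$ and $X_-$ are Bernstein functions. The expansion is unique up to the signs of the $P_k$.
\end{corollary}

One may still ask whether, at a fixed temperature, some other local formula could dispense with a positivity hypothesis. Consider lower bounds $\var_{\mu_1}(f)\ge\int q\,d\mu_1$, where $q(x)$ is a quadratic form in $f'(x),f''(x)$ whose coefficients are functions of $V'(x),V''(x),\dots$. Suppose that such a bound holds for all our potentials on $\R$, and that $q=(f')^2-c(f'')^2$ for $V=x^2/2$. The case $n=1$ of Theorem~\ref{t:exp} achieves $c=1$. The next example shows that $c<1$ is impossible. In particular, the Houdr\'e-Kagan value $c=1/2$, which Theorem~\ref{t:P} and Corollary~\ref{c:rev} both reach, requires a further hypothesis on $V$.

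\begin{proposition}\label{p:local}
For every $c<1$ there are a smooth potential $V$ on $\R$ with $V''\ge1$ and a function $f\in C_c^\infty(\R)$ such that $V''=1$ near the support of $f'$ and
\[
\var_{\mu_1}(f)<\int\bigl((f')^2-c(f'')^2\bigr)\,d\mu_1 .
\]
\end{proposition}

\begin{proof}
Let $\gamma_R$ be the standard Gaussian measure conditioned on $[-R,R]$. Let $F$ be its first nonconstant Neumann eigenfunction, so that $-F''+xF'=\lambda F$ and $F'(\pm R)=0$, normalized by $\var_{\gamma_R}(F)=1$. The equation and its derivative give
\[
\int(F')^2d\gamma_R=\lambda,\qquad \int(F'')^2d\gamma_R=\lambda(\lambda-1).
\]
Since $F'$ is not constant, $\lambda>1$. Testing with the function $x$ gives $\lambda\le1/\var_{\gamma_R}(x)$, which tends to $1$ as $R\to\infty$. So for large $R$,
\[
\int\bigl((F')^2-c(F'')^2\bigr)d\gamma_R-\var_{\gamma_R}(F)=(\lambda-1)(1-c\lambda)>0 .
\]
Approximating $F'$ in $H_0^1(-R,R)$, we keep this strict inequality for a smooth function $F$ on $\R$ with $F'\in C_c^\infty(-R,R)$. Let $U$ be smooth, with $U=0$ on $[-R,R]$, $U''>0$ for $R<|x|<R+1$, and $U''=0$ elsewhere. For $V=x^2/2+tU$, the measure $\mu_1$ tends to $\gamma_R$ in total variation as $t\to\infty$, so the inequality holds for $\mu_1$ with some large $t$. Finally take $f(x)=\chi(x/L)F(x)$, where $\chi\in C_c^\infty(\R)$ is $1$ on $[-1,1]$ and $L$ is large.
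\end{proof}

We close with examples, beginning with the family which contains the quartic potential of \cite{P}.

\begin{corollary}\label{c:poly}
Let $V=ax^2+bx^{2m}$ on $\R$, with $a,b>0$ and $m\ge2$ an integer. The greatest length of an alternating expansion for $V$ is infinite if $m=2$ or $m=3$, is $3$ if $m=4$, and is $2$ if $m\ge5$.
\end{corollary}

\begin{proof}
The signs of the weights are unchanged if we dilate $x$ or multiply $V$ by a positive constant. So in each case we may choose $a$ and $b$ freely. Write $X=X_+=X_-$.
\begin{enumerate}
\item For $V=x^2+x^4$ we have $X(s)=\bigl((\sqrt{1+4s}-1)/2\bigr)^{1/2}$. This is a composition of Bernstein functions, and hence a Bernstein function \cite[Chapter 3]{SSV}.

\item For $V=x^2+x^6$, the function $z=X^6$ solves $z=s-z^{1/3}$. For large $s$, Lagrange inversion gives the absolutely convergent series
\[
\dot X(s)=\frac16z^{-5/6}\dot z=\frac16\sum_{j\ge0}\frac{(-\partial_s)^j}{j!}\,s^{j/3-5/6}
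=\frac16\sum_{j\ge0}\frac{\Gamma(5/6+2j/3)}{j!\,\Gamma(5/6-j/3)}\,s^{-5/6-2j/3}.
\]
By termwise integration, for large $s$,
\begin{equation}\label{e:airy}
\dot X(s)=\frac16\int_0^\infty e^{-\lambda s}\lambda^{-1/6}G(\lambda^{2/3})\,d\lambda,\qquad G(y)=\sum_{j\ge0}\frac{y^j}{j!\,\Gamma(5/6-j/3)} .
\end{equation}
The entire function $G$ is the square of a rescaled Airy function. This is a form of a known integral representation \cite{R}, and it can be checked directly. The series satisfies $G'''=-yG'/3-G/6$. So does $A^2$, where
\[
A''=-yA/12,\qquad A(0)=\Gamma(5/6)^{-1/2},\qquad A'(0)=(2\Gamma(1/6))^{-1/2}.
\]
Since $\Gamma(1/6)\Gamma(5/6)=2\pi$, the functions $G$ and $A^2$ agree to second order at $0$, and so $G=A^2\ge0$. Moreover $A$ is bounded on $[0,\infty)$, because $A^2+12(A')^2/y$ is nonincreasing for $y>0$. Both sides of \eqref{e:airy} are therefore real analytic on $(0,\infty)$, and the formula holds for all $s>0$. Hence $\dot X$ is completely monotone.

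\item For $m\ge4$ take $V'=x+x^q$ with $q=2m-1$, and put $u=x^{q-1}\ge0$. Then
\[
W_1=1+qu,\qquad W_2=2-\frac{q(q-1)u(1+u)}{(1+qu)^2}.
\]
At $u=1/(q-2)$ we get $W_2=2-q/4$, which is negative for $m\ge5$. For $m=4$ we get $W_2=2(1-7u+28u^2)/(1+7u)^2>0$ and
\[
W_3=1+7u+S(u)+6uS'(u),\qquad S(u)=\frac{(1+u)(1+7u)^2}{2(1-7u+28u^2)} .
\]
At $u=1/4$ we have $S=605/128$ and $S'=-671/128$, so $W_3=-99/256<0$. Theorem~\ref{t:conv} now gives the stated lengths.\qedhere
\end{enumerate}
\end{proof}

In particular, \eqref{e:exp} holds for $V=ax^2/2+bx^4/4$ for all $a,b>0$ and all $n$. The first two weights are
\[
W_1=a+3bx^2,\qquad W_2=\frac{2(a^2+3abx^2+6b^2x^4)}{(a+3bx^2)^2}.
\]

The other example of \cite{P} is $V=x^2/2-a\log(x^2)+C$ with $a>0$. We take it on $I=(0,\infty)$, where it is convex. Here $x_0^2=2a$. Put $\kappa=1/|V'|$, so that $\dot X_\pm=\kappa$ and $-d/ds=\mp\kappa D$ on the two sides of $x_0$. For $x>x_0$, the function $\kappa=\frac12\bigl((x-x_0)^{-1}+(x+x_0)^{-1}\bigr)$ is completely monotone in $x$, and $-\kappa D$ preserves this property. For $0<x<x_0$, the function $\kappa=x/(x_0^2-x^2)$ is a power series with nonnegative coefficients, and $\kappa D$ preserves this property. So $X_+$ and $X_-$ are Bernstein functions, and \eqref{e:exp} holds for every $a>0$ and every $n$. The same is true for $V=\cosh x-1$ and $V=\log\cosh x$, for which $\dot X_\pm$ is $(s(s+2))^{-1/2}$ and $(1-e^{-2s})^{-1/2}$ respectively.

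\end{document}
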